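# The oracle complexity of monotone stochastic hierarchical games with private followers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study games among $N$ leaders in which leader $i$ controls $n_i$ variables and anticipates a private follower, who solves a strongly monotone stochastic variational inequality. We assume monotone coupling between leaders, convex Lipschitz implicit costs, and mean-square Lipschitz oracles that evaluate one sample at two points. We give a decentralized method that reaches an expected Nash gap of $\varepsilon$ per leader, on average over the leaders, with $O(\varepsilon^{-2})$ upper-level calls and $\tilde O(n_i^2\varepsilon^{-2})$ calls to follower $i$. Every lower-level evaluation is counted, and each sample is discarded after its call. For fixed regularity constants, a leader's cost depends on neither the number nor the dimensions of its rivals. Both counts are optimal up to logarithmic factors. We count oracle calls only and make no claim about running time.

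## 1 Introduction

Let $\mathcal I=\{1,\dots,N\}$ be a set of leaders. Given the decisions $x_{-i}$ of its rivals, leader $i$ solves

$$\min_{x_i\in X_i}\ L_i(x)\triangleq f_i(x_i,x_{-i})+h_i(x_i),\qquad h_i(x_i)\triangleq g_i(x_i,y_i(x_i)).\tag{P}$$

Here $X_i\subset\mathbb R^{n_i}$, and the follower's response $y_i(x_i)\in Y_i$ is defined by

$$\langle\phi_i(x_i,y_i(x_i)),\,y-y_i(x_i)\rangle\ge0\quad\forall y\in Y_i,\qquad \phi_i\triangleq\mathbb E[\Phi_i(\cdot,\cdot,\xi)].$$

The maps $\phi_i$ and $V\triangleq(\nabla_{x_i}f_i)_{i\in\mathcal I}$ are available only through samples. The implicit cost $h_i$ is generally nonsmooth, and evaluating it requires solving a stochastic problem.

Cui, Shanbhag and Staudigl [1] treat (P) for monotone $V$ and convex $h_i$. To reach a weak gap of order $\varepsilon$, their inexact scheme solves $O(\varepsilon^{-3})$ lower-level problems to accuracy $\varepsilon^2$. They leave the lower-level effort out of their count and defer a full complexity analysis. With the per-solve cost they quote, the total is $O(\varepsilon^{-7})$ lower-level samples. This paper determines what the problem costs when both levels are charged.

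### 1.1 Our contributions and related work

**Hierarchical optimization and games.** Suppose a method may make $T$ upper-level calls and $M_i$ calls to follower $i$. Under the assumptions of Section 2, with fixed regularity constants, we show that the best achievable expected Nash gap is

$$\sum_{i\in\mathcal I}\min\Big\{1,\ \frac1{\sqrt T}+\frac{n_i}{\sqrt{M_i}}\Big\}\tag{1.1}$$

up to logarithmic factors. The lower bound already holds for linear followers and leaders who do not interact. Thus lower-level constraints, nonsmoothness and competition together cost only logarithmic factors. One of our assumptions goes beyond [1]: they impose a same-sample Lipschitz condition on the leaders' oracle, and we impose its mean-square form on the followers' oracles too.

For one leader, the inexact scheme of [2] uses $O(n^4\varepsilon^{-2})$ upper-level samples, with further sampling inside each iteration. The monotone-game scheme of [3] needs exact responses. Lei, Shanbhag and Chen [4] obtain $O(\varepsilon^{-2-\delta})$ upper-level samples in aggregative games, again with increasingly accurate inner solves.

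**Zeroth-order optimization.** One could debias the follower's response as in [5] and treat $h_i$ as a function with one-point noisy values. In dimension $d$, the best bound we know in that model is $\tilde O(d^{2+1/\sqrt2}\varepsilon^{-2})$ for minimization [6]. The adversarial regret bound of [7], which is the natural tool for games, corresponds to $\tilde O(d^3\varepsilon^{-2})$. No general one-point method can reach our exponent, because that model requires order $d^{5/2}\varepsilon^{-2}$ queries at high accuracy (Rajaraman and Han; see [6, Theorem 1]).

We use the known principle that Gibbs sampling tolerates value errors of order $\varepsilon/d$ [8, 9]. Reading a slope from one draw of a local Gibbs measure also appears in [6].

**Variance reduction and sampling.** A single lower-level solve to accuracy $\varepsilon/d$ already costs $d^2/\varepsilon^2$ samples, which is our entire budget up to logarithms. Two constructions overcome this.

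The first is a sampler whose state contains estimates of the follower's response at all spatial scales. It builds on the proximal sampler [10, 11], pseudo-marginal chains [12], and recursive and tree-based variance reduction [13, 14]. Its analysis rests on an entropy inequality whose loss is linear, rather than exponential, in the number of scales (Lemma 5.3). The proof uses the shifting argument of [15].

The second is an online cutting-plane learner that converts its own movement, on every time scale, into negative regret. This pays for tracking the follower whatever the rivals do. The cuts resemble those of projective splitting [16], and the damping is an entropic form of nested Lookahead [17]. For minimization with exact subgradients, Dong et al. [18] bound the total number of cuts over all blocks.

We pass from regret to the final iterate by the averaging scheme that Cai et al. [19] introduced for linear utilities. We claim no novelty for that step.

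## 2 Preliminaries

All norms are Euclidean, $\mathbb B$ is the unit ball, and all maps are Borel measurable.

**Assumption 1.** Each $Y_i$ is closed and convex, and $\phi_i(x,\cdot)$ is $1$-strongly monotone on $Y_i$ for every $x\in X_i$. There are known $\kappa\ge2$ and $y_i^\circ\in Y_i$ such that $\mathbb E\|\Phi_i(0,y_i^\circ,\xi)\|^2\le\kappa^2$ and, on $X_i\times Y_i$,
$$\mathbb E\|\Phi_i(x,y,\xi)-\Phi_i(x',y',\xi)\|^2\le\kappa^2\big(\|x-x'\|^2+\|y-y'\|^2\big).$$

**Assumption 2.** Each $X_i$ is compact and convex, contains $0$, and has diameter at most $1$. Each $g_i(x,\cdot)$ is $1$-Lipschitz. Each $h_i$ is convex and $1$-Lipschitz on $X_i$.

**Assumption 3.** Each $f_i$ is convex and differentiable in $x_i$, and $V$ is monotone on $X\triangleq\prod_iX_i$. It has an unbiased oracle $\hat V$ with
$$\mathbb E\|\hat V(x,\xi)\|^2\le N,\qquad\mathbb E\|\hat V(x,\xi)-\hat V(x',\xi)\|^2\le\|x-x'\|^2.$$

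The unit constants are normalizations obtained by rescaling. Passing to its affine hull, we assume that $X_i$ has nonempty interior.

An *upper-level call* draws a fresh $\xi$ and evaluates $\hat V(\cdot,\xi)$ at two points chosen beforehand. A *call to follower $i$* does the same for $\Phi_i$ on $X_i\times Y_i$, or evaluates $g_i$ once. Computations with known objects are exact and free. Ours include projections, geometric medians, and integrating or sampling explicit log-concave densities.

Put $h(x)\triangleq\sum_ih_i(x_i)$. The Nash (Nikaido–Isoda) gap and the strong gap are
$$\mathrm{NI}(x)\triangleq\sum_i\Big(L_i(x)-\min_{u_i\in X_i}L_i(u_i,x_{-i})\Big),\qquad G(x)\triangleq\max_{u\in X}\ \langle V(x),x-u\rangle+h(x)-h(u).$$
Convexity gives $\mathrm{NI}\le G$. By monotonicity, $G$ also dominates the weak gap used in [1].

In bounds for leader $i$, the notation $\tilde O$ hides a fixed power of $\kappa\log(2\kappa n_iT)$. It hides no dependence on $N$ or on the follower's dimension.

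## 3 A multiscale cutting-plane algorithm for hierarchical games

Each leader runs a private learner, which in every *round* outputs a point and then receives a vector.

> **Algorithm 1 (game).** Set $x^0=0$. For $t=1,\dots,T$:
> 1. Learner $i$ outputs $c_i^t\in X_i$. Set $x^t=x^{t-1}+(c^t-x^{t-1})/t$.
> 2. With one upper-level call, form $v^t=t\hat V(x^t,\xi_t)-(t-1)\hat V(x^{t-1},\xi_t)$. Learner $i$ receives the block $v_i^t$.

We now describe one learner, dropping the index $i$ and writing $d=n_i$. It works in phases. The first phase has a prescribed accuracy $\varepsilon_0\ge T^{-1/2}$, and each new phase doubles the accuracy parameter. A phase with accuracy $\varepsilon$ uses
$$\ell=\lceil C_0\log(2\kappa dT)\rceil,\quad A=d\ell,\quad\gamma=\frac1{\ell+2},\quad\eta=\frac A{\varepsilon T},\quad\bar\beta=\frac{4A}\varepsilon,\quad\omega=\frac1{48\ell\bar\beta},$$
$$r=\frac1d,\quad r_j=2^{-j}r,\quad B=25\sqrt A,\quad S=\lceil\log_2(2\bar\beta)\rceil,\quad J=\lceil\log_2(4\bar\beta Br)\rceil,$$
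where $C_0$ is a sufficiently large absolute constant.

### 3.1 Tracking the follower

A *record at $p\in X$* is a triple $\mathsf R=(p,y,m)$ with $y\in Y$. It is *$k$-accurate* if
$$\|m-\phi(p,y)\|\le k\omega,\qquad\|y-y(p)\|\le3k\omega.$$
A *robust mean* is the estimator of Fact A.1 with accuracy $\omega$. The *root* is the record $(0,y^\circ,m)$, where $m$ is a robust mean of $\Phi(0,y^\circ,\xi)$.

> **Transport$((p,y,m),p')$.** Put $\Delta=\|p'-p\|+1/\bar\beta$, or $\Delta=3\kappa$ if the input is the root. Put $n^*=\lceil2\kappa^2\log(\kappa\Delta/\omega)\rceil$ and $y_0=y$. For $n=0,\dots,n^*$:
> 1. Let $m_n$ be $m$ plus a robust mean of $\Phi(p',y_n,\xi)-\Phi(p,y,\xi)$, tuned to the second moment $17\kappa^4\Delta^2$.
> 2. Set $y_{n+1}=\Pi_Y(y_n-\kappa^{-2}m_n)$.
>
> Return $(p',y_{n^*},m_{n^*})$.

### 3.2 The outer loop

The learner maintains a probability density on $Z\triangleq X\times\mathbb B\times[-1,3]$, whose points we write as $z=(p,q,\tau)$. For an integer $k\ge1$, let $k^-$ be $k$ minus the largest power of two dividing $k$.

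> **Algorithm 2 (one phase).** Let $\rho_0\propto e^{-A\|z\|^2/2}$ on $Z$. At step $k=0,1,\dots$, let $(c_k,w_k,\tau_k)$ be the barycenter of $\rho_k$.
> 1. *Round.* If $\tau_k-\langle c_k,w_k\rangle\ge-\varepsilon$, output $c_k$, receive $v$, and set $\rho\propto\rho_ke^{-\eta\mathcal L}$, where
> $$\mathcal L(z)=\langle v,p-c_k\rangle+\tau-\langle c_k,q\rangle.$$
> 2. *Cut.* Otherwise obtain $(\beta,x)=\mathrm{Probe}(c_k,w_k)$ and set $\rho\propto\rho_ke^{-\psi}$, where
> $$\psi=\Big(\frac{\chi}{2d}-\ell\Big)_+,\qquad\chi(z)=\beta(\langle x,q\rangle-\tau)+\Big\langle\frac{x-c_k}{r^2}-\beta w_k,\ x-p\Big\rangle.$$
> 3. *Damping.* For each $j\ge0$ such that $2^j$ divides $k+1$, in increasing order, replace $\rho$ by the normalization of $\rho_{k+1-2^j}^{\gamma}\,\rho^{1-\gamma}$. Then set $\rho_{k+1}=\rho$.
> 4. Let $K$ be the number of cuts so far in this phase. Start a new phase if
> $$\mathcal W\triangleq\frac K8+\frac{\gamma A}2\sum_{n=1}^{k+1}\|c_n-c_{n^-}\|^2\ \ge\ 42A.$$

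The learner stops after $T$ rounds in total. A cut needs a record at $c_k$. This is transported from the record at $c_{k^-}$, and the record at $c_0$ is transported from the root. Records are computed only when needed and are stored until the phase ends.

### 3.3 The inner loop

Fix $c\in X$, $w\in\mathbb B$ and a record $\mathsf R_0$ at $c$. The probe samples approximately from the densities
$$\pi_\beta\propto e^{-U_\beta}\ \text{ on }X,\qquad U_\beta(x)\triangleq\beta\big(h(x)-\langle w,x\rangle\big)+\frac{\|x-c\|^2}{2r^2}.$$

> **Probe$(c,w)$.** Put $\beta_s=2^{s-S}\bar\beta$. Draw $x^{(0)}$ with density proportional to $e^{-\|x-c\|^2/(2r^2)}$ on $X$, and successively set $x^{(s)}=\mathrm{Sample}(\beta_s,x^{(s-1)})$. Return $(\beta_s,x^{(s)})$ at the first $s\ge0$ with $\|x^{(s)}-c\|\ge2\sqrt A\,r$ or $s=S$.

The sampler's state is $(x,(a_j,\mathsf R_j)_{j=1}^J)$. With $a_0=c$, a state is *good* if $\|x-a_j\|\le Br_j$ for $0\le j\le J$. Its *energy* is $\hat h=g(p,y)$, where $\mathsf R_J=(p,y,m)$.

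To *rebuild from level $j$*, keep $x$ and the levels below $j$. For $k=j,\dots,J$, draw $a_k\sim\mathcal N(x,r_k^2I)$ and set $\mathsf R_k=\mathrm{Transport}(\mathsf R_{k-1},\Pi_Xa_k)$.

> **Sample$(\beta,x)$.** Rebuild from level $1$. Then repeat $M=1800\ell^24^J$ times: pick $j\in\{1,\dots,J+1\}$ with probability proportional to $4^j$, and make the following move.
> 1. If $j\le J$, propose a rebuild from level $j$, with new energy $\hat h'$. Accept it with probability $\min\{1,e^{\beta(\hat h-\hat h')}\}$.
> 2. If $j=J+1$, redraw $x$ with density proportional to $\exp\big(\beta\langle w,x\rangle-\sum_{k=0}^J\|x-a_k\|^2/(2r_k^2)\big)$ on the set of $x\in X$ that make the state good.
>
> Return $x$.

The sampler *aborts* if its initial state or a proposed state is not good, which is checked before any transport. It also aborts if some $j$ is picked more than twice its expected number of times in the $M$ repetitions. After an abort, the learner makes no further calls and always outputs $0$.

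**Discussion.** A phase has $\tilde O(d)$ cuts. Within a probe, level $j$ is rebuilt about $4^j$ times at a cost of about $4^{J-j}$, so each level costs about $4^J=\tilde O(d/\varepsilon^2)$. Step 4 caps the cost of moving records between probes. We will show that reaching this cap earns enough negative regret to pay for the next phase, which is less accurate and cheaper.

## 4 Main Results

### 4.1 Finite-time complexity

**Theorem 4.1.** *Let Assumptions 1–3 hold and let $T\ge2$. Run Algorithm 1, with learner $i$ starting from accuracy $\varepsilon_i\ge T^{-1/2}$. On every run, the method makes $T$ upper-level calls and $\tilde O(n_i^2/\varepsilon_i^2)$ calls to follower $i$. Its final iterate satisfies*
$$\mathbb E[\mathrm{NI}(x^T)]\le\mathbb E[G(x^T)]\le36\sum_{i\in\mathcal I}\varepsilon_i.$$

For $\varepsilon\le1$, the choices $T=\lceil(36/\varepsilon)^2\rceil$ and $\varepsilon_i=T^{-1/2}$ give $\mathbb E[\mathrm{NI}(x^T)]/N\le\varepsilon$ with $\tilde O(n_i^2/\varepsilon^2)$ calls to follower $i$.

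The theorem follows from a guarantee that each leader has on its own. For outputs $c^t$ with average $\bar c$ and received vectors $v^t$, define
$$\mathrm{Reg}\triangleq\max_{u\in X}\Big\{\sum_{t=1}^T\langle v^t,c^t-u\rangle+T\big(h(\bar c)-h(u)\big)\Big\}.$$

**Theorem 4.2.** *Let Assumptions 1 and 2 hold for one leader, with $T\ge2$ and $\varepsilon_0\ge T^{-1/2}$. Let each $v^t$ depend arbitrarily on the past, including $c^t$. The learner makes $\tilde O(d^2/\varepsilon_0^2)$ follower calls on every run. With probability at least $1-1/T$,*
$$\mathrm{Reg}\le29\,\varepsilon_0T+\frac1{\sqrt T}\sum_{t=1}^T\|v^t\|^2.$$

### 4.2 Optimality

**Theorem 4.3.** *Consider any randomized method, possibly centralized, that makes at most $T\ge1$ upper-level calls and at most $M_i\ge1$ calls to follower $i$, and returns $\hat x\in X$. There is a game satisfying Assumptions 1–3 for which*
$$\mathbb E[\mathrm{NI}(\hat x)]\ge\max\Big\{\frac N{32\sqrt T},\ \frac18\sum_i\min\Big\{1,\frac{n_i}{\sqrt{8M_i}}\Big\}\Big\}.$$

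A phase with $\varepsilon\ge2$ makes no follower calls, since $\tau_k-\langle c_k,w_k\rangle\ge-2$. Theorems 4.1 and 4.3 therefore give (1.1).

*Remark.* Optimality refers to the mean-square class of Assumption 1. We do not claim it for narrower classes, such as oracles with a dimension-free pathwise Lipschitz constant.

## 5 Proof of the Main Theorems

In Sections 5.1 and 5.2 we fix a phase with $\varepsilon<2$. For large $C_0$, every such phase satisfies
$$1\le S,J\le\ell,\qquad T+337A\le2^\ell,\qquad3\log(2T)\le\ell,\qquad13(S+1)e^{-\ell}\le\tfrac18.$$
A quantity is *negligible* if it is at most $C(\kappa\ell dT)^Ce^{-\ell}$ for an absolute constant $C$ independent of $C_0$. We will add only polynomially many negligible quantities. Their sum is at most $1/T$ once $C_0$ is large.

### 5.1 Analysis of the transport

**Lemma 5.1.** *Let the input to Transport be $k$-accurate with $k<4\ell$, or be the root with $\|m-\phi(0,y^\circ)\|\le\omega$ and $k=1$. Except with negligible probability, the output is $(k+1)$-accurate. A transport always costs $\tilde O(1+\bar\beta^2\|p'-p\|^2)$ calls, or $\tilde O(\bar\beta^2)$ from the root.*

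*Proof.* Strong monotonicity shows that $y(\cdot)$ is $\kappa$-Lipschitz and that $\|y^\circ-y(0)\|\le\kappa$. In both cases, therefore,
$$\|p'-p\|+\|y-y(p)\|+(k+1)\omega\le\Delta,\qquad\|y_0-y(p')\|\le\kappa\Delta.$$
The map $y\mapsto\Pi_Y(y-\kappa^{-2}\phi(p',y))$ fixes $y(p')$ and contracts by the factor $\sqrt{1-\kappa^{-2}}\le1-1/(2\kappa^2)$. As long as the robust means succeed, $\|m_n-\phi(p',y_n)\|\le(k+1)\omega$, and hence
$$\|y_n-y(p')\|\le e^{-n/(2\kappa^2)}\kappa\Delta+2(k+1)\omega.$$
This gives $\|y_n-y\|\le4\kappa\Delta$, so the next difference has second moment at most $17\kappa^4\Delta^2$ and the induction continues. At $n=n^*$ the first term is at most $\omega$. The cost is $\tilde O(\Delta^2/\omega^2)$. ∎

For the analysis, replace every inaccurate output by the exact record $(p',y(p'),\phi(p',y(p')))$, and replace a failed root estimate by $\phi(0,y^\circ)$. A run has polynomially many transports, so this changes it with negligible probability. The modified transport is still a Markov kernel that depends only on its two inputs.

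The chain $k,k^-,\dots,0$ has at most $\ell$ links, and the sampler adds $J\le\ell$ more. Thus every record other than the root is $4\ell$-accurate. In a good state $\|\Pi_Xa_J-x\|\le Br_J$, so
$$|\hat h-h(x)|\le12\ell\omega+Br_J\le\frac1{2\bar\beta}.\tag{5.1}$$

### 5.2 Analysis of the inner loop

We condition on the history before the probe, so $c$, $w$ and $\mathsf R_0$ are fixed. Let $x_\beta$ minimize $U_\beta$ on $X$, and put
$$D_\beta=\frac{\|x_\beta-c\|}r,\qquad\mathcal T_\beta=\{U_\beta\le U_\beta(x_\beta)+4A\},\qquad Q_\beta(x,u)=U_\beta(x)-U_\beta(u)+\frac{\|x-u\|^2}{2r^2}.$$

**Lemma 5.2.** *For every $\beta>0$ the following hold.*

*(a) $\mathbb E_{x\sim\pi_\beta}\,e^{Q_\beta(x,u)/(2d)}\le2e^{1/8}$ for every $u\in X$.*

*(b) $\pi_\beta(\|x-x_\beta\|>tr)\le2^de^{-t^2/4}$ for $t>0$. Moreover, $\pi_\beta(\mathcal T_\beta)\ge1-e^{-\ell}$, and $\|x-x_\beta\|\le3\sqrt A\,r$ on $\mathcal T_\beta$.*

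*(c) If $D_\beta\le5\sqrt A$, then $D_{2\beta}\le10\sqrt A$, and $\pi_\beta\le e^{43A}\pi_{2\beta}$ on $\mathcal T_\beta$.*

*Proof.* Let $\theta\in(0,1)$. Compare the integrals of $e^{-U_\beta}$ over $X$ and over its subset $(1-\theta)X+\theta u$. A change of variables and strong convexity give
$$\mathbb E_{\pi_\beta}\exp\Big(\theta\Big[U_\beta(x)-U_\beta(u)+(1-\theta)\frac{\|x-u\|^2}{2r^2}\Big]\Big)\le(1-\theta)^{-d}.$$
Take $\theta=1/(2d)$. Since $\theta^2\|x-u\|^2/(2r^2)\le1/8$, this proves (a).

Write $\bar U=U_\beta-U_\beta(x_\beta)$. Taking $\theta=1/2$ and $u=x_\beta$ gives the first inequality below, and strong convexity gives the second:
$$\mathbb E_{\pi_\beta}e^{\bar U/2}\le2^d,\qquad\bar U(x)\ge\frac{\|x-x_\beta\|^2}{2r^2}.\tag{5.2}$$
Part (b) follows by Markov's inequality.

For (c), let $F$ be $\beta(h-\langle w,\cdot\rangle)$ minus its value at $x_\beta$. Then $F\le\bar U+D_\beta^2/2$. The second inequality in (5.2) yields
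$$F(x)\ge-\frac{\langle x-x_\beta,x_\beta-c\rangle}{r^2}\ge-D_\beta^2-\frac{\bar U(x)}2.\tag{5.3}$$
Consequently, on $\mathcal T_\beta$,
$$\frac{\pi_\beta}{\pi_{2\beta}}=e^F\,\mathbb E_{\pi_\beta}e^{-F}\le2^de^{4A+3D_\beta^2/2}\le e^{43A}.$$
Finally, put $a=x_\beta-c$ and $a'=x_{2\beta}-c$. Add twice the first inequality of (5.3), evaluated at $x_{2\beta}$, to its analogue for $2\beta$, evaluated at $x_\beta$. The result is $2\|a\|^2+\|a'\|^2\le3\langle a,a'\rangle$, which forces $\|a'\|\le2\|a\|$. ∎

Now fix $\beta\le\bar\beta$. Let $\mu_0$ be the law of the state obtained by drawing $x\sim\pi_\beta$ and rebuilding from level $1$, with no abort. Let $\mathcal A_j$ be the $\sigma$-algebra generated by levels $1,\dots,j$. Put $\mathcal F_j=\sigma(x,\mathcal A_{j-1})$ for $j\le J$ and $\mathcal F_{J+1}=\mathcal A_J$. Thus $\mathcal F_j$ describes what move $j$ leaves fixed. For $f\ge0$ write
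$$\mathrm{Ent}_{\mu}(f\mid\mathcal F)=\mathbb E_\mu\Big[f\log\frac f{\mathbb E_\mu[f\mid\mathcal F]}\Big],$$
omitting $\mathcal F$ when it is trivial.

**Lemma 5.3.** *For every bounded $f\ge0$,*
$$\mathrm{Ent}_{\mu_0}(f)\le4(J+1)\sum_{j=1}^{J+1}4^j\,\mathrm{Ent}_{\mu_0}(f\mid\mathcal F_j).$$

*Proof.* By homogeneity, assume that $\nu=f\mu_0$ is a probability measure. Put $H_j=\mathrm{Ent}_{\mu_0}(f\mid\mathcal A_j)$, $E_j=\mathrm{Ent}_{\mu_0}(f\mid\mathcal F_j)$ and $\alpha_j=\sum_{k=0}^jr_k^{-2}$.

Fix $1\le j\le J$ and condition on $\mathcal A_{j-1}$. Let $\nu'$ and $\pi'$ be the conditional laws of $x$ under $\nu$ and $\mu_0$. The transport kernels do not involve $x$, so $\pi'$ is $\alpha_{j-1}$-strongly log-concave. Let $\lambda_x$ and $\lambda_x^0$ be the conditional laws of $(a_j,\mathsf R_j)$, given also $x$, under $\nu$ and $\mu_0$. Set
$$\mathsf a=\mathrm{KL}(\nu'\|\pi'),\qquad\mathsf b=\int\mathrm{KL}(\lambda_x\|\lambda_x^0)\,d\nu',\qquad\mathsf c=\mathrm{KL}\Big(\int\lambda_x\,d\nu'\,\Big\|\int\lambda_x^0\,d\pi'\Big).$$
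The chain rule gives
$$H_{j-1}=\mathbb E_\nu\mathsf a+E_j=\mathbb E_\nu\mathsf c+H_j,\qquad\mathbb E_\nu\mathsf b\le E_j.\tag{5.4}$$

Let $(x,x')$ be an optimal quadratic coupling of $\nu'$ and $\pi'$. Put $W^2=\mathbb E\|x-x'\|^2$ and $\tilde x=(1-\theta)x+\theta x'$. Draw level $j$ from $\lambda_x$, and compare its joint law with $\tilde x$ to $\pi'(dx)\lambda_x^0$. Data processing, the chain rule and convexity of relative entropy give
$$\mathsf c\le\mathrm{KL}(\mathrm{law}(\tilde x)\|\pi')+\mathbb E\,\mathrm{KL}(\lambda_x\|\lambda^0_{\tilde x}).$$
By Fact A.4, the first term is at most $(1-\theta)\mathsf a-\alpha_{j-1}\theta(1-\theta)W^2/2$. For the second term, the transport kernel cancels from the likelihood ratio, leaving
$$\log\frac{d\lambda_x^0}{d\lambda_{\tilde x}^0}=\frac{\|x-\tilde x\|^2}{2r_j^2}+\frac{\langle a_j-x,\,x-\tilde x\rangle}{r_j^2}.$$
Apply $\mathbb E_{\lambda_x}\varphi\le\mathrm{KL}(\lambda_x\|\lambda_x^0)+\log\mathbb E_{\lambda_x^0}e^\varphi$, with $\varphi$ equal to the last term divided by $J$. Since $a_j$ is Gaussian under $\lambda_x^0$, we obtain
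$$\mathbb E\,\mathrm{KL}(\lambda_x\|\lambda^0_{\tilde x})\le(J+1)\mathsf b+\Big(1+\frac1J\Big)\frac{\theta^2W^2}{2r_j^2}.$$

Choose $\theta=\theta_j\triangleq\alpha_{j-1}/((1+1/J)\alpha_j)$. As $r_j^{-2}=\alpha_j-\alpha_{j-1}$, the total coefficient of $W^2$ is nonpositive. Hence $\mathsf c\le(1-\theta_j)\mathsf a+(J+1)\mathsf b$, and (5.4) gives
$$H_{j-1}\le\theta_j^{-1}\big(H_j+(J+1)E_j\big).$$
Iterate this inequality, using $H_J=E_{J+1}$ and $\prod_{k\le j}\theta_k^{-1}\le e\,\alpha_j/\alpha_0\le4\cdot4^j$. ∎

**Lemma 5.4.** *Sample always costs $\tilde O(d/\varepsilon^2)$ calls. Suppose that $D_\beta\le10\sqrt A$ and that the law of the input is at most $e^{45A}\pi_\beta$. Then the output, with an abort counted as a separate outcome, is within negligible total variation distance of a law $\tilde\pi_\beta\le e\,\pi_\beta$.*

*Proof.* *Cost.* In a good state, $\|a_k-a_{k-1}\|\le3Br_k\le2^{J-k}/\bar\beta$. By Lemma 5.1, a rebuild from level $j$ costs $\tilde O(4^{J-j})$. The abort rule allows $O(\ell^24^j)$ such rebuilds. The total is $\tilde O(4^J)=\tilde O(d/\varepsilon^2)$. Every index has expected count at least $3\ell$, so an abort caused by the counts has negligible probability by Chernoff's bound.

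*An ideal chain.* Put $b=\beta(\hat h-h(x))$ on good states and $b=0$ elsewhere. By (5.1), $|b|\le1/2$. Let $\mu\propto e^{-b}\mu_0$, so that $e^{-1}\le d\mu/d\mu_0\le e$. Let $\tilde\pi_\beta$ be the $x$-marginal of $\mu$.

The ideal chain never aborts. For $j\le J$, it accepts a proposed rebuild with probability $\min\{1,e^{b-b'}\}$. For $j=J+1$, it redraws $x$ from $\mu(\cdot\mid\mathcal A_J)$. Each of these kernels $P_j$ preserves $\mu$.

*Mixing.* Let $P_j^*$ resample exactly from $\mu(\cdot\mid\mathcal F_j)$. For $j\le J$, its density with respect to the proposal is at most $e^{1/2-b'}$, while the acceptance probability is at least $e^{-1/2-b'}$. Thus $P_j\ge e^{-1}P_j^*$ for all $j$. It follows that $P_j$ is a mixture of $P_j^*$, with weight $e^{-1}$, and another kernel preserving $\mu$. For $\nu=f\mu$, convexity, data processing and the chain rule give
$$\mathrm{KL}(\nu P_j\|\mu)\le\mathrm{KL}(\nu\|\mu)-e^{-1}\mathrm{Ent}_\mu(f\mid\mathcal F_j).$$
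By Fact A.5, Lemma 5.3 holds for $\mu$ with an extra factor $e^2$. Index $j$ is picked with probability at least $3\cdot4^{j-J-2}$. So each move of the ideal chain multiplies the relative entropy by at most $1-1/(900\ell4^J)$.

The initial law is at most $e^{45A+1}\mu$. After $M$ moves the relative entropy is therefore at most $46Ae^{-2\ell}$. By Pinsker's inequality, the distance to $\mu$ is negligible.

*Coupling.* Lemma 5.2(b) with $t=15\sqrt A$ controls $\|x-c\|$. The bound $\mathbb P(\|\mathcal N(0,I)\|>B)\le2^{d/2}e^{-B^2/4}$ controls the other levels. Together they give
$$\mu_0(\text{not good})\le(J+1)e^{-55A}.$$
The ideal moves preserve $\mu$, and the proposals preserve $\mu_0$. Hence every state and every proposal of the ideal chain has law at most $e^{45A+2}\mu_0$. All of them are good except with negligible probability.

Between good states, the ideal and actual acceptance probabilities agree. On good states we also have $\beta h(x)+b=\beta\hat h$, which does not depend on $x$. So the ideal redraw of $x$, conditioned on a good outcome, has exactly the law used by Sample. The two chains can therefore be coupled to agree except with negligible probability. ∎

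**Lemma 5.5.** *There is an event $\mathcal E$, with negligible complement, on which Probe returns a pair $(\beta,x)$. For every $u\in X$, the variable $\Psi(u)\triangleq(Q_\beta(x,u)/(2d)-\ell)_+$ satisfies*
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,e^{\Psi(u)}\big]\le e^{1/8}.$$

*Proof.* Let $s^*$ be the first $s$ with $D_{\beta_s}>5\sqrt A$, or $S$ if there is none. Generate $x^{(0)},\dots,x^{(s^*)}$ while ignoring the stopping rule. We claim that each $x^{(s)}$ is within negligible distance of a law $\tilde\pi_s\le e\,\pi_{\beta_s}$.

For $s=0$, this holds because $\beta_0(h-\langle w,\cdot\rangle)$ has oscillation at most $1$. For $1\le s\le s^*$, condition $\tilde\pi_{s-1}$ on $\mathcal T_{\beta_{s-1}}$. By Lemma 5.2(b), this is a negligible change. By Lemma 5.2(c), the conditioned law is at most $2e\cdot e^{43A}\pi_{\beta_s}\le e^{45A}\pi_{\beta_s}$, and $D_{\beta_s}\le10\sqrt A$. Lemma 5.4 applies, and the errors add over the stages. This proves the claim.

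If $s^*<S$, every point of $\mathcal T_{\beta_{s^*}}$ satisfies the stopping rule. Hence the probe returns by stage $s^*$ except with negligible probability.

By the Hahn decomposition, there is a set $X^{(s)}\subset X$ on which $\mathrm{law}(x^{(s)})\le2\tilde\pi_s$ and outside which the reverse inequality holds. The probability that $x^{(s)}\notin X^{(s)}$ is at most twice the total variation distance. Let $\mathcal E$ be the event that the probe returns at some $s\le s^*$ with $x^{(s)}\in X^{(s)}$. Summing Lemma 5.2(a) over the stages gives
$$\mathbb E[\mathbf 1_{\mathcal E}e^{\Psi(u)}]\le1+e^{-\ell}(S+1)\cdot2e\cdot2e^{1/8}\le\tfrac98\le e^{1/8}.\qquad∎$$

### 5.3 Proof of Theorem 4.2

*Step 1: cost.* One step increases $\mathcal W$ by at most $A$. Every phase therefore has
$$K\le337A,\qquad\sum_k\|c_k-c_{k^-}\|^2\le86(\ell+2).$$
Suppose $\varepsilon<2$. By Lemma 5.4, the probes cost $\tilde O(d^2/\varepsilon^2)$ in total. They need the root and at most $K(\ell+1)$ records at barycenters, each computed once. By Lemma 5.1, these cost $\tilde O(K+\bar\beta^2)=\tilde O(d^2/\varepsilon^2)$. Phases with $\varepsilon\ge2$ make no calls. Summing the geometric series over phases gives the stated cost, whether or not the estimates succeed.

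*Step 2: the effect of damping.* Fix a phase. Every density in it is $\rho_0$ times a log-concave function, and so is $A$-strongly log-concave. Let $\Lambda_k=\log(\rho/\rho_k)$, where $\rho$ is the density produced at step $k$ before damping. For the analysis, pad the phase to $2^\ell$ steps by adding steps with $\Lambda_k=0$, followed by the usual damping.

Each damping operation belongs to a dyadic interval $I$ of steps. It has the form $\rho^{\rm out}=(\rho^{\rm in})^\gamma\rho^{1-\gamma}e^{\Theta_I}$, where $\rho^{\rm in}$ is the density at the start of $I$ and $\Theta_I$ is a constant. Therefore
$$\log\frac{\rho^{\rm out}}{\rho^{\rm in}}=(1-\gamma)\log\frac\rho{\rho^{\rm in}}+\Theta_I,\qquad\Theta_I=\gamma\,\mathrm{KL}(\rho^{\rm out}\|\rho^{\rm in})+(1-\gamma)\,\mathrm{KL}(\rho^{\rm out}\|\rho)\ge0.$$
If $I=\{k\}$, then $\log(\rho/\rho^{\rm in})=\Lambda_k$. Otherwise $\log(\rho/\rho^{\rm in})$ is the sum of $\log(\rho^{\rm out}/\rho^{\rm in})$ over the two halves of $I$. Unrolling this recursion gives
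$$\log\frac{\rho_{2^\ell}}{\rho_0}\ge(1-\gamma)^{\ell+1}\Big(\sum_k\Lambda_k+\sum_I\Theta_I\Big).$$
For $I=[k^-,k)$ we have $\rho^{\rm in}=\rho_{k^-}$ and $\rho^{\rm out}=\rho_k$. Fact A.2 then gives $\Theta_I\ge\frac{\gamma A}2\|c_k-c_{k^-}\|^2$.

Now $(1-\gamma)^{\ell+1}\ge1/e$, and $\mathbb E_\nu\log(\rho_{2^\ell}/\rho_0)\le\mathrm{KL}(\nu\|\rho_0)$ for every probability measure $\nu$ on $Z$. Hence, with sums over the actual steps,
$$\sum_k\mathbb E_\nu\Lambda_k+\frac{\gamma A}2\sum_k\|c_k-c_{k^-}\|^2\le e\,\mathrm{KL}(\nu\|\rho_0).\tag{5.5}$$

*Step 3: the comparator.* Let $\mathcal P$ be the set of rounds of the phase. Let $\bar c_{\mathcal P}$ be their average output, or any point of $X$ if $\mathcal P$ is empty. Put $h^*(q)=\max_{x\in X}\{\langle q,x\rangle-h(x)\}$. On $X\times\mathbb B$ we have $-1\le h(p)+h^*(q)\le2$.

Choose a subgradient $q^\circ\in\mathbb B$ of $h$ at $\bar c_{\mathcal P}$. For $u\in X$, put $z^\circ=(u,q^\circ,h(u)+h^*(q^\circ))$. Since $\langle\bar c_{\mathcal P},q^\circ\rangle-h^*(q^\circ)=h(\bar c_{\mathcal P})$,
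$$-\sum_{t\in\mathcal P}\mathcal L_t(z^\circ)=\sum_{t\in\mathcal P}\langle v^t,c^t-u\rangle+|\mathcal P|\big(h(\bar c_{\mathcal P})-h(u)\big)\triangleq\mathrm{Reg}_{\mathcal P}(u).$$
Let $\nu$ be uniform on $(1-1/T)z^\circ+T^{-1}(X\times\mathbb B\times[2,3])$. By convexity, $\tau\ge h(p)+h^*(q)$ on its support. As $\|z\|^2\le11$ on $Z$,
$$e\,\mathrm{KL}(\nu\|\rho_0)\le e\big((2d+1)\log T+\log4+\tfrac{11}2A\big)\le18A.\tag{5.6}$$

*Step 4: rounds.* In round $t$, the affine function $\mathcal L_t$ is at least $-\varepsilon$ at the barycenter, and $\|\nabla\mathcal L_t\|^2\le\|v^t\|^2+2$. Fact A.2 gives
$$\Lambda_k\ge-\eta\mathcal L_t-\eta\varepsilon-\frac{\eta^2}{2A}\big(\|v^t\|^2+2\big).$$
Also $\mathbb E_\nu\mathcal L_t\le\mathcal L_t(z^\circ)+(\|v^t\|+6)/T$ and $\eta/A\le T^{-1/2}$. Writing $\zeta_t=(\|v^t\|^2+8)/\sqrt T$, we get
$$\sum_{\rm rounds}\mathbb E_\nu\Lambda_k\ge\eta\Big(\mathrm{Reg}_{\mathcal P}(u)-\varepsilon T-\sum_{t\in\mathcal P}\zeta_t\Big).\tag{5.7}$$

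*Step 5: cuts.* At the barycenter, $\chi$ equals
$$\beta\big(\langle c_k,w_k\rangle-\tau_k\big)+\|x-c_k\|^2/r^2.$$
Both terms are nonnegative, and the probe's stopping rule makes one of them at least $4A$. So $\psi\ge1$ on a halfspace containing the barycenter. By Fact A.3,
$$\int\rho_ke^{-\psi}\le1-e^{-1}(1-e^{-1})\le e^{-1/4},$$
and therefore $\Lambda_k\ge\frac14-\psi$.

On the support of $\nu$ we have $\langle x,q\rangle-\tau\le h(x)-h(p)$. Substituting this into the definition of $\chi$ gives $\chi(z)\le Q_\beta(x,p)$, and so $\psi(z)\le\Psi(p)$.

Let $\mathcal E_n$ and $\Psi_n$ belong to the $n$th probe of the phase. By Lemma 5.5,
$$\frac1{\mathrm{vol}\,X}\int_X\prod_{n\le K}\mathbf 1_{\mathcal E_n}e^{\Psi_n(p)-1/8}\,dp$$
is a nonnegative supermartingale in the number $K$ of probes, starting from $1$. By Ville's maximal inequality, outside a negligible event it never exceeds $e^\ell$ and all the events $\mathcal E_n$ occur. This exceptional event does not depend on $\nu$.

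The $p$-marginal of $\nu$ has density at most $T^d/\mathrm{vol}\,X$. Jensen's inequality therefore gives $\sum_n\mathbb E_\nu\Psi_n(p)\le K/8+d\log T+\ell$. Thus, simultaneously for all $u$,
$$\sum_{\rm cuts}\mathbb E_\nu\Lambda_k\ge K/8-2A.\tag{5.8}$$

*Step 6: adding the phases.* Inequalities (5.5)–(5.8) and $\eta=A/(\varepsilon T)$ yield
$$\mathrm{Reg}_{\mathcal P}(u)\le\varepsilon T\big(21-\mathcal W/A\big)+\sum_{t\in\mathcal P}\zeta_t.$$
Let the phases be numbered $0,\dots,n$. All but the last end with $\mathcal W\ge42A$. By convexity, $Th(\bar c)\le\sum_{\mathcal P}|\mathcal P|h(\bar c_{\mathcal P})$. Hence
$$\mathrm{Reg}\le21\varepsilon_0T\Big(2^n-\sum_{j<n}2^j\Big)+\sum_{t=1}^T\zeta_t\le29\varepsilon_0T+\frac1{\sqrt T}\sum_t\|v^t\|^2.$$
Only $O(\log T)$ phases call the follower, so the excluded events have total probability at most $1/T$. ∎

### 5.4 Proof of Theorem 4.1

The call counts follow from Theorem 4.2. Since $X$ has diameter at most $\sqrt N$, we have $(t-1)\|x^t-x^{t-1}\|\le\sqrt N$. Assumption 3 then gives $\mathbb E\|v^t\|^2\le4N$.

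Write $V^t=V(x^t)$. The conditional mean of $v^t$ is $\bar v^t=tV^t-(t-1)V^{t-1}$, and $c^t=tx^t-(t-1)x^{t-1}$. Expanding the product shows
$$\langle\bar v^t,c^t\rangle=t\langle V^t,x^t\rangle-(t-1)\langle V^{t-1},x^{t-1}\rangle+t(t-1)\langle V^t-V^{t-1},x^t-x^{t-1}\rangle.$$
The last term is nonnegative by monotonicity. Moreover, $\sum_t\bar v^t=TV^T$, and $x^T$ is the average of the $c^t$. Consequently,
$$T\,G(x^T)\le\sum_i\mathrm{Reg}_i+\sum_t\langle\bar v^t-v^t,c^t\rangle+\sqrt N\,\Big\|\sum_t(v^t-\bar v^t)\Big\|.$$
The second term has mean zero, and the third has mean at most $2N\sqrt T$.

On the exceptional event of Theorem 4.2, use the trivial bound
$$\mathrm{Reg}_i\le T+\sum_t\|v_i^t\|\le T^{3/2}+T^{-1/2}\sum_t\|v_i^t\|^2.$$
Thus $\mathbb E\,\mathrm{Reg}_i\le30\varepsilon_iT+T^{-1/2}\sum_t\mathbb E\|v_i^t\|^2$. Summing over $i$ and dividing by $T$ gives
$$\mathbb E\,G(x^T)\le30\sum_i\varepsilon_i+\frac{6N}{\sqrt T}\le36\sum_i\varepsilon_i.\qquad∎$$

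### 5.5 Proof of Theorem 4.3

We use the classical testing arguments of Assouad and Le Cam. Take $X_i=[-1/(2\sqrt{n_i}),1/(2\sqrt{n_i})]^{n_i}$, $Y_i=\mathbb R$ and $y_i^\circ=0$.

*Follower calls.* Let $f_i=0$, $g_i(x,y)=y$ and
$$\Phi_i(x,y,\xi)=y-\langle\theta_i+\xi_i,x\rangle,\qquad\xi_i\sim\mathcal N(0,I).$$
Draw the $\theta_i$ independently and uniformly from $\{\pm a_i/\sqrt{n_i}\}^{n_i}$, where $a_i=\min\{1,n_i/\sqrt{8M_i}\}$. The assumptions hold, and $h_i(x)=\langle\theta_i,x\rangle$.

Fix a leader and the other leaders' parameters, and drop the index $i$. A call reveals at most $P(\theta+\xi)$, where $P$ projects onto the span of the two query points. Flipping the sign of coordinate $j$ of $\theta$ contributes $2a^2P_{jj}/n$ to the relative entropy between transcripts. Since $\operatorname{tr}P\le2$, the total relative entropy, averaged over $j$, is at most $4a^2M/n^2\le1/2$.

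By Pinsker's inequality, the average total variation distance is at most $1/2$. So $\theta_j\hat x_j\ge0$ with probability at least $1/4$, on average over $j$ and $\theta$. The leader's gap is $\sum_j(\theta_j\hat x_j+a/(2n))$, and each summand is nonnegative. Its expectation is therefore at least $a/8$. Sum over the leaders and fix parameters that attain at least the average.

*Upper-level calls.* Let $g_i=0$ and $\Phi_i=y$. Put $e_i=(1,\dots,1)/\sqrt{n_i}$ and $f_i(x)=\vartheta\langle e_i,x_i\rangle$, where $\vartheta=\pm1/(4\sqrt T)$. Let $\hat V_i=\xi e_i$, with $\xi\in\{\pm1\}$ of mean $\vartheta$ common to all leaders.

The two transcript laws have relative entropy at most $3\vartheta^2T<1/2$. Averaged over the sign, each leader therefore has $\vartheta\langle e_i,\hat x_i\rangle\ge0$ with probability at least $1/4$. In that case its gap is at least $|\vartheta|/2$. This gives the bound $N/(32\sqrt T)$. ∎

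## 6 Conclusion

Under Assumptions 1–3, the oracle complexity of (P) is given by (1.1) up to logarithmic factors. A leader in a monotone game needs essentially no more access to its follower than an isolated leader with a linear follower needs in the worst case. The logarithmic factors and the dependence on $\kappa$ have not been optimized, and the method is not intended as a practical solver. Our analysis does not cover shared followers, nonconvex implicit costs, or follower oracles that permit only one evaluation per sample.

## Appendix A: Auxiliary Facts

A density is *$\alpha$-strongly log-concave* if it is proportional to $e^{-U}$ on a convex set, with $U$ $\alpha$-strongly convex.

**Fact A.1** (geometric median of means [20]). Let a random vector have second moment at most $\sigma^2$. From $O(\ell(1+\sigma^2/\omega^2))$ independent copies, its mean can be estimated to within $\omega$ with probability at least $1-e^{-\ell}$, in any dimension.

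**Fact A.2.** If $\rho$ is $\alpha$-strongly log-concave with barycenter $\bar z$, then
$$\log\mathbb E_\rho e^{\langle a,z-\bar z\rangle}\le\frac{\|a\|^2}{2\alpha},\qquad\mathrm{KL}(\nu\|\rho)\ge\frac\alpha2\|\mathbb E_\nu z-\bar z\|^2.$$
The first bound holds because every linear tilt of $\rho$ has covariance at most $I/\alpha$ [21]. The second follows from the first by the variational formula for relative entropy.

**Fact A.3** (Grünbaum's inequality [22]). A log-concave probability density gives mass at least $1/e$ to every closed halfspace containing its barycenter.

**Fact A.4** (displacement convexity [23; 24, Theorem 5.15]). Let $\pi$ be $\alpha$-strongly log-concave, let $\mathrm{KL}(\nu\|\pi)<\infty$, and let $(x,x')$ be an optimal quadratic coupling of $\nu$ and $\pi$. For $\theta\in[0,1]$,
$$\mathrm{KL}\big(\mathrm{law}((1-\theta)x+\theta x')\,\|\,\pi\big)\le(1-\theta)\,\mathrm{KL}(\nu\|\pi)-\frac\alpha2\theta(1-\theta)\,\mathbb E\|x-x'\|^2.$$

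**Fact A.5** (Holley–Stroock perturbation [25]). If $\mu\le C\mu'$, then $\mathrm{Ent}_\mu(f\mid\mathcal F)\le C\,\mathrm{Ent}_{\mu'}(f\mid\mathcal F)$. Indeed, $\mathrm{Ent}_\mu(f\mid\mathcal F)$ is the infimum of $\mathbb E_\mu[f\log(f/a)-f+a]$ over positive $\mathcal F$-measurable $a$, and this integrand is nonnegative.
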